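\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\labelenumi}{\alph{enumi})}
\def\*#1{\mathbf{#1}}

\title{A Minimax Optimal Score Type Test for Functional Linear Concurrent Regression with Sparse and Noisy Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We test whether a covariate has any effect in a functional linear concurrent model. Ghosal and Maity found the null distribution of a score test for Gaussian errors, a fixed grid, a fixed basis and error free covariates. We obtain a weighted chi-square null approximation and an explicit bound on the error in level with all four restrictions removed, and without estimating the error covariance. Covariates may be noisy and recorded at other times than the response. Imputing such covariates can drive the type I error to one, so we use a score built from determinants. We also find the minimax separation rate and show that our test attains it. With $n$ subjects, $m$ measurements of the response and $r+1$ of each adjustment covariate, the rate is
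$\max\{n^{-1/2},(nm)^{-2s/(4s+1)},(nr)^{-2\bar s/(4\bar s+1)}\}$.
Here $s$ is the smoothness of the tested coefficient, $\gamma\ge1/2$ is that of the second moments of the covariates, and $\bar s=\max(s,\gamma)$. One noisy measurement of the tested covariate gives the same rate as its entire trajectory. Two measurements of each adjustment covariate are necessary and sufficient for consistent testing.
\end{abstract}

\section{Introduction}

In concurrent regression the current value of a response curve is explained by the current values of several covariate curves, through coefficients that vary with time \citep{HT,RS}. In longitudinal studies these curves are seldom available. Each is measured a few times, with error, and often on its own schedule. Estimation from such data has been studied using covariance representations \citep{SN}, kernel weighting \citep{CZF,LSC} and functional calibration \citep{CLL}. Often the first question is whether one covariate matters once the others are accounted for. For example, \citet{GM} ask whether calcium intake affects calcium absorption after adjusting for body mass index, in a study with at most four noisy records per patient.

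The null hypothesis is that one coefficient function vanishes identically. Bootstrap tests were proposed by \citet{HWZ} and \citet{KMS}. \citet{WZCL} gave empirical likelihood tests for sparse and dense designs, with covariates observed exactly at the response times. \citet{GM} reduced the problem to a score test for a variance component. Their Theorems 2.1 and 2.2 express its null distribution through a weighted sum of chi-square variables. These theorems assume Gaussian errors, a fixed common grid, a fixed number of splines, error free covariates and consistent estimates of the covariance parameters. For sparse and noisy covariates the authors substitute principal component reconstructions \citep{YMW}, and they leave the theory of this step open. Optimal power is understood for the simpler problem of testing a mean function, where \citet{MD} obtained the rate $\max\{n^{-1/2},(nm)^{-2s/(4s+1)}\}$; see also \citet{PS}. For asynchronous covariates, \citet{LSC} construct confidence bands around an estimator with rate $n^{-1/3}$. We know of no minimax testing result for the concurrent model with noisy or asynchronous covariates.

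In this article we extend the null theory of \citet{GM} to non-Gaussian errors, growing bases, arbitrary sampling frequencies, and noisy, asynchronous covariates. This requires a new statistic, because the reconstruction step is not valid in general. We then prove that the resulting test is minimax rate optimal. The rate has a term with no counterpart in mean testing, which is the cost of measuring the adjustment covariates imperfectly. For a twice differentiable coefficient and a bounded number of records, the test detects effects of order $n^{-4/9}$, as if all covariates were observed exactly.

Several ingredients are borrowed. Using measurements from other times as instruments goes back to \citet{GH}. Vanishing determinants were used to test for an effect under a mismeasured confounder by \citet{Pe}, and \citet{SDL} test polynomial constraints through unbiased estimates. Estimating each nuisance function on its own subsample, with undersmoothing, follows \citet{NR}. Sign flipping of scores or of cluster statistics appears in \citet{CRS}, \citet{HGF} and \citet{SBC}. Our proofs use Lindeberg's replacement method for multilinear forms, as in \citet{MOO}, and the mixture method of \citet{IS}. Our contributions are the determinant score for the concurrent model, a moment bound for it that holds across all sampling regimes, and the matching upper and lower bounds.

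Section 2 contains the model, the test, the main theorems and three extensions. Section 3 discusses limitations. All proofs are in the appendices.

\section{Methodology}

\subsection{Modeling framework}

We have $n$ independent and identically distributed (i.i.d.) subjects, and we omit the subject index $i$ when possible. The curves of a subject satisfy
\begin{equation}\label{model}
Y(t)=\sum_{j=0}^pX_j(t)\beta_j(t)+V(t),\qquad t\in[0,1],\quad X_0\equiv1,
\end{equation}
where $V$ is an error process. We test
\[
H_0:\beta_p\equiv0\qquad\text{against}\qquad H_1:\beta_p\not\equiv0,
\]
and we call $X_1,\dots,X_{p-1}$ the adjustment covariates. A record is a pair consisting of a time and a noisy value. For each subject we observe
\begin{itemize}
\item one \emph{reserved} record $(S_{j0},U_{j0})$ of each covariate $X_j$, $1\le j\le p$;
\item $r\ge1$ further records $(S_{jl},U_{jl})$ of each adjustment covariate;
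\item $m\ge1$ records $(T_l,Y_l)$ of the response.
\end{itemize}
Thus the tested covariate is measured only once. Both $m$ and $r$ may depend on $n$ in any way.

Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L^2[0,1]$. Let $\mathcal H^s(M)$ be the set of functions whose derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $M$, the last being H\"older with exponent $s-\lceil s\rceil+1$ and constant $M$. Put $\*X=(X_0,\dots,X_p)^T$ and $\Gamma(u,t)=E\{\*X(u)\*X(t)^T\}$. We fix $M$ and $\gamma>0$ and assume the following.

\begin{description}
\item[(A1)] Given the curves, $S_{j0}$ has density $f_j$. Given the curves and $S_{j0}$, the mean of $U_{j0}$ is $X_j(S_{j0})$. Let $\mathcal F$ be generated by the curves and the reserved records. Given $\mathcal F$, for each $j<p$ the records $(S_{jl},U_{jl})$, $1\le l\le r$, are i.i.d., $S_{jl}$ has density $f_j$, and $E(U_{jl}\mid\mathcal F,S_{jl})=X_j(S_{jl})$. Given $\mathcal F$, the records $(T_l,Y_l)$ are i.i.d., $T_l$ has density $f$, and $E(Y_l\mid\mathcal F,T_l)=Y(T_l)$.
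\item[(A2)] $E\{\*X(u)V(t)\}=0$ for all $u,t$. The nonrandom densities $f,f_1,\dots,f_p$ take values in $[1/M,M]$. The eighth moment of each measured value, given its time, is at most $M$.
\item[(A3)] The functions $f_j$ and $\Gamma_{aj}(u,\cdot)$ belong to $\mathcal H^\gamma(M)$ for all $a,j,u$. The eigenvalues of $\Gamma(t,t)$ are at least $1/M$.
\end{description}

The densities and $\Gamma$ are unknown. No smoothness is required of $V$ or of $\beta_0,\dots,\beta_{p-1}$, and the errors may be skewed and heteroscedastic. The design may be asynchronous. It may also be synchronous, with $m+1$ common visits of which a randomly chosen one is reserved. Let $\mathcal P_0$ be the class of models satisfying (A1)--(A3) with $\beta_p\equiv0$. For a fixed $s>0$, let $\mathcal P_1(\varrho)$ be the class satisfying (A1)--(A3) with $\beta_p\in\mathcal H^s(M)$ and $\|\beta_p\|\ge\varrho$.

\subsection{Equivalent determinant formulation}

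We first explain why reconstructing each covariate from its own records does not work. Let $\xi_1,\xi_2$ be independent standard normal variables, and let $X_1\equiv\xi_1$, $X_2\equiv\xi_1+\xi_2$ and $Y=X_1$. Then $H_0$ holds with $p=2$. Suppose that all measurement errors are independent standard normal and that each covariate has $q$ measurements, with averages $\bar U_1,\bar U_2$. Even if the principal components are known, the best predictor $\hat X_j$ of $X_j$ from its records is a nonzero multiple of $\bar U_j$. Gaussian conditioning gives
\[
E(\xi_1\mid\bar U_1,\bar U_2)=\frac{q(q+1)\bar U_1+q\bar U_2}{q^2+3q+1},
\]
with a Gaussian residual independent of $(\bar U_1,\bar U_2)$. So $(Y,\hat X_1,\hat X_2)$ follows an error free Gaussian concurrent model in which $\hat X_2$ has a nonzero coefficient. Every test that is consistent against this alternative, applied to the reconstructed data, rejects the true null hypothesis with probability tending to one.

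We use the reserved records as instruments instead. Divide $[0,1]$ into a fixed number $d$ of equal intervals, and let $I(t)$ be the one containing $t$. Define $\*A(t)\in\mathbb R^{p+1}$ by
\[
A_0(t)=1,\qquad A_a(t)=d\,U_{a0}\,1\{S_{a0}\in I(t)\},\quad 1\le a\le p.
\]
Let $\*x_j(t)=E\{\*A(t)X_j(t)\}$ and $\*y(t)=E\{\*A(t)Y(t)\}$. By (A1) and (A2), $\*y=\sum_j\beta_j\*x_j$. Therefore
\begin{equation}\label{cramer}
\det[\*x_0,\dots,\*x_{p-1},\*y]=\beta_p\det[\*x_0,\dots,\*x_p].
\end{equation}
By Lemma \ref{mean}, the determinant on the right is bounded away from zero once $d$ is at least a constant $d_0$. Then $H_0$ holds exactly when the left side vanishes. The nuisance coefficients have disappeared. A determinant is also linear in each column, so estimating the columns from different subjects adds no bias from nonlinearity.

\subsection{Testing method}

Fix an integer $\nu\ge\max(s,\gamma)$. Let $\mathcal S_k$ be the space of piecewise polynomials of degree less than $\nu$ on $k$ equal intervals. Let $P_k$ denote the orthogonal projection onto $\mathcal S_k$, with kernel $P_k(t,u)$, and let the vector $\bm\psi(t)$ list an orthonormal basis of $\mathcal S_k$. We use resolution $k$ for the tested coefficient. For the adjustment covariates we use a second resolution $K$, which is a multiple of $d$.

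Choose $2\le B\le n/(p+1)$ and form $B$ disjoint blocks of subjects. Each block consists of groups $\mathcal G_0,\dots,\mathcal G_p$ of size $g=\lfloor n/\{(p+1)B\}\rfloor$. Within a block put
\[
\hat{\*x}_0(t)=\frac1g\sum_{i\in\mathcal G_0}\*A_i(t),\qquad
\hat{\*x}_j(t)=\frac1{gr}\sum_{i\in\mathcal G_j}\sum_{l=1}^rP_K(t,S_{ijl})\*A_i(S_{ijl})U_{ijl},\quad1\le j<p.
\]
The score of the block is
\begin{equation}\label{score}
\*D=\frac1{gm}\sum_{i\in\mathcal G_p}\sum_{l=1}^m\tilde X_i(T_{il})\,Y_{il}\,\bm\psi(T_{il}),
\qquad \tilde X_i=\det[\hat{\*x}_0,\dots,\hat{\*x}_{p-1},\*A_i].
\end{equation}
Here $\tilde X_i$ plays the part of the tested covariate after adjustment for the others. Let $\*D_1,\dots,\*D_B$ be the block scores. For $\bm\omega\in\{-1,1\}^B$ define
\[
Q(\bm\omega)=B^{-2}\sum_{b\ne b'}\omega_b\omega_{b'}\*D_b^T\*D_{b'}.
\]
Like the variance component score of \citet{GM}, $Q(\*1)$ is the squared length of a score vector minus a centering term. Its null standard deviation will be shown to be at most a constant times
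\begin{equation}\label{sigma}
\sigma_n=\frac1n+\frac{\sqrt k}{nm}+\frac{\sqrt{\min(k,K)}}{nr}.
\end{equation}

Let $\bm\omega^{(0)}=\*1$. Draw $R\ge1$ uniform sign vectors $\bm\omega^{(1)},\dots,\bm\omega^{(R)}$ and standard normal variables $\zeta_0,\dots,\zeta_R$, independently of each other and of the data. For $0<\varepsilon\le1$ set
\[
W_h=Q(\bm\omega^{(h)})+\varepsilon\sigma_n\zeta_h,\qquad
\hat p=\frac{\#\{0\le h\le R:W_h\ge W_0\}}{R+1}.
\]
We reject $H_0$ if $\hat p\le\alpha$, where $\alpha(R+1)$ is a positive integer. The normal perturbation breaks ties. It also lets us avoid any lower bound on variances or eigenvalues of the scores.

Throughout, $C$ and $c$ are positive constants depending only on $p,M,s,\gamma,\nu,d$. When $p=1$ there are no adjustment covariates, and all terms and conditions involving $K$ or $r$ are to be omitted.

\begin{theorem}\label{level}
Assume that the model belongs to $\mathcal P_0$ and that
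\begin{equation}\label{res}
k\le(gm)^2,\qquad K\le gr.
\end{equation}
Put $\delta_n=\varepsilon^{-3}B^{-1/2}+\varepsilon^{-1}K^{-\gamma}\sigma_n^{-1/2}$.
\begin{enumerate}
\item Let $\lambda_\ell$ be the eigenvalues of $\mathrm{cov}(\*D_1)/B$, and let $z_\ell$ be i.i.d.\ standard normal variables independent of $\zeta_0$. The total variation distance between the laws of $W_0$ and $\sum_\ell\lambda_\ell(z_\ell^2-1)+\varepsilon\sigma_n\zeta_0$ is at most $C\delta_n$.
\item $|P(\hat p\le\alpha)-\alpha|\le CR^{3/2}\delta_n$.
\end{enumerate}
\end{theorem}

The proof is in Appendix B. The constant does not depend on $n,m,r,k$ or $K$. For instance, if $\gamma>1/2$, we may take $K\asymp gr$ and let $B$ be a small power of $n$. For fixed $R$ and $\varepsilon$, the error in level is then polynomially small, uniformly over all $m$, $r$ and $k\le(gm)^2$. The theorem also allows $\varepsilon\to0$. For sparse designs with noisy responses we show at the end of Appendix B that $(\sum\lambda_\ell^2)^{1/2}\asymp\sigma_n$, so the perturbation is then negligible relative to the weighted chi-square term.

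\subsection{Power and minimax optimality}

We next bound the type II error. The constant $d_0$ depends only on $p,M,\gamma,\nu$.

\begin{theorem}\label{power}
Assume \eqref{res} and $d\ge d_0$. For every $\varrho>0$ and every model in $\mathcal P_1(\varrho)$,
\[
P\Big(\hat p>\frac1{R+1}\Big)\le C\log(2R)\left\{\frac{\sigma_n+k^{-2s}+K^{-2\gamma}}{\varrho^2}+\frac1B\right\}.
\]
\end{theorem}

The proof is in Appendix B. Let $\bar s=\max(s,\gamma)$. Balancing the terms leads to
\begin{equation}\label{rate}
\rho_n=\max\left\{n^{-1/2},\ (nm)^{-2s/(4s+1)},\ (nr)^{-2\bar s/(4\bar s+1)}\right\}.
\end{equation}
The next theorem shows that $\rho_n$ is the minimax separation rate.

\begin{theorem}\label{minimax}
Let $m=m_n$ and $r=r_n$ be arbitrary, and fix $\alpha$, $R$ and $d\ge d_0$. In b) and c), let $M$ exceed a constant depending only on $p$.
\begin{enumerate}
\item Assume that $p=1$ or $\gamma>2\bar s/(4\bar s+1)$; the latter holds whenever $\gamma\ge1/2$. For every $L_n\to\infty$ there are choices of $B,k,K$ and $\varepsilon\to0$ such that
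\[
\sup_{\mathcal P_0}|P(\hat p\le\alpha)-\alpha|\to0,\qquad
\inf_{\mathcal P_1(L_n\rho_n)}P(\hat p\le\alpha)\to1.
\]
\item There is $L_0>0$ such that, for all $n$ and $0<L\le L_0$, every test of level $\alpha$ over $\mathcal P_0$ has power at most $\alpha+CL$ at some model in $\mathcal P_1(L\rho_n)$. This remains true if the entire curve $X_p$ is observed without error.
\item Let $p\ge2$, and suppose that each adjustment covariate is measured only once, that is, $r=0$. There are Gaussian models satisfying (A1)--(A3), one with $\beta_p\equiv0$ and one with $\beta_p\equiv1/3$, under which the data have the same law. This remains true if the entire curves $X_p$ and $Y$ are observed.
\end{enumerate}
\end{theorem}

The proof is in Appendix C. The first two terms of \eqref{rate} agree with the rate of \citet{MD} for a mean function. The third produces a second phase transition. For $p\ge2$, the rate is $n^{-1/2}$ if and only if both $m\gtrsim n^{1/(4s)}$ and $r\gtrsim n^{1/(4\bar s)}$. Dense sampling of the response therefore cannot make up for sparse sampling of the adjustment covariates. Further measurements of the tested covariate never improve the rate.

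\subsection{Extension to other settings}

The three results of this subsection are proved in Appendix D.

\subsubsection*{Case 1: Common grid, with or without measurement error}

This case includes the design in the theorems of \citet{GM}. At fixed points $t_1,\dots,t_m$ we observe, for i.i.d.\ subjects,
\[
\*U_l=\*X(t_l)+\*e_l,\qquad Y_l=\sum_{j=0}^pX_j(t_l)\beta_j(t_l)+\epsilon_l.
\]
The vectors $\*e_1,\dots,\*e_m$ and $(\epsilon_1,\dots,\epsilon_m)$ are centered, mutually independent and independent of $\*X$. The $\epsilon_l$ may be arbitrarily dependent. Take $\*A_l=\*U_l$ if there is no measurement error. Otherwise take $\*A_l=\*U_{l'}$ for a neighboring index $l'\ne l$. Let $\hat{\*x}_{jl}$ be the average of $\*A_lU_{jl}$ over $\mathcal G_j$, and let $\hat{\*y}_l$ be the average of $\*A_lY_l$ over $\mathcal G_p$. Let $\bm\psi$ be any system that is orthonormal for the uniform measure on the grid, such as orthonormalized cubic B-splines. Replace \eqref{score} by
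\[
\*D=m^{-1}\sum_{l=1}^m\det[\hat{\*x}_{0l},\dots,\hat{\*x}_{p-1,l},\hat{\*y}_l]\,\bm\psi(t_l).
\]

\begin{theorem}\label{grid}
Assume that all observed variables have eighth moments at most $M$. Under $H_0$, both conclusions of Theorem \ref{level} hold with $\sigma_n=1/n$ and $\delta_n=\varepsilon^{-3}B^{-1/2}$, for every grid, every basis and every $2\le B\le n/(p+1)$. If instead $\beta_p$ lies in the span of $\bm\psi$, $m^{-1}\sum_l\beta_p(t_l)^2\ge\varrho^2$, and $\det E\{\*A_l\*X(t_l)^T\}\ge1/M$ for all $l$, then the type II error is at most $C\log(2R)\{(n\varrho^2)^{-1}+B^{-1}\}$.
\end{theorem}

With $B\asymp n$ and fixed $R$ and $\varepsilon$, the error in level is $O(n^{-1/2})$, whatever the sizes of the grid and the basis.

\subsubsection*{Case 2: Rough covariates and smooth coefficients}

When the nuisance coefficients are smooth, $\gamma$ may be arbitrarily small. In that case we also smooth the response column, and use
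\begin{equation}\label{score2}
\*D=\int_0^1\det[\hat{\*x}_0,\dots,\hat{\*x}_{p-1},\hat{\*y}]\,\bm\psi\,dt,\qquad
\hat{\*y}(t)=\frac1{gm}\sum_{i\in\mathcal G_p}\sum_{l=1}^mP_K(t,T_{il})\*A_i(T_{il})Y_{il}.
\end{equation}

\begin{theorem}\label{rough}
Let $p\ge2$, $s>1/4$ and $0<\gamma\le s$. Restrict $\mathcal P_0$ and $\mathcal P_1$ to models in which all $\beta_j$, all $f_j$ and $f$ belong to $\mathcal H^s(M)$. Then Theorem \ref{minimax} holds for the score \eqref{score2}, without the condition on $\gamma$ in part a).
\end{theorem}

\subsubsection*{Case 3: Unknown smoothness}

Use the score \eqref{score} with $B=\lceil\exp\sqrt{\log n}\rceil$, $K=d\lfloor gr/d\rfloor$ and $\varepsilon=1$. Let $k$ run through the powers of two not exceeding $\min\{(gm)^2,n^{\log n}\}$, and let $J$ be their number. Take $R+1=\lceil J/\alpha\rceil$, and reject if $\hat p=1/(R+1)$ for at least one $k$. This rule uses neither $s$ nor $\gamma$.

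\begin{theorem}\label{adapt}
Assume $\gamma>1/2$ and $d\ge d_0$. The size of this test over $\mathcal P_0$ is at most $\alpha+o(1)$. Let $\tilde\rho_n$ be \eqref{rate} with $\bar s$ replaced by $s$. For each $0<s\le\nu$ and $L_n\to\infty$, the power tends to one uniformly over $\mathcal P_1(L_n\tilde\rho_n\sqrt{\log\log n})$.
\end{theorem}

Note that $\tilde\rho_n\asymp\rho_n$ if $s\ge\gamma$ or $m\lesssim r$. In particular, this holds for all synchronous designs.

\section{Discussion and Future Work}

We have given a test for the concurrent model that keeps its level when covariates are sparse, noisy and asynchronous, and we have shown that its separation rate cannot be improved. For study design, the results say that repeated measurements should go to the response and the adjustment covariates.

The optimality concerns rates only. Splitting the subjects and ignoring the error covariance cost a constant factor, so the likelihood based test of \citet{GM} may be more powerful when its assumptions hold. That test also needs only two moments of the covariates, while we use eight. We have not carried out a numerical study, and the choice of $B$ and $d$ in small samples needs one. We do not determine the rate when the covariates and the nuisance coefficients are both very rough, and we do not claim that the logarithmic factor in Theorem \ref{adapt} is sharp. Visit times that depend on the curves are a further open problem.

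\appendix

\section{Mean and moments of the block score}

In this appendix (A1)--(A3) hold, but $H_0$ need not. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, and $\langle\cdot,\cdot\rangle$ for the $L^2[0,1]$ inner product. We identify $v=\*v^T\bm\psi\in\mathcal S_k$ with its coefficient vector $\*v$. Put $\bm\mu=E\*D$ and $\*Z_b=\*D_b-\bm\mu$.

The Legendre basis shows that $|P_k(t,u)|\le\nu^2k$, and the kernel vanishes unless $t$ and $u$ lie in the same interval. Hence
\begin{equation}\label{kernel}
\int|P_k(t,u)|^q\,du\le\nu^{2q}k^{q-1}\quad(q\ge1),\qquad
\sup_tv(t)^2\le Ck\|v\|^2\quad(v\in\mathcal S_k).
\end{equation}
By Taylor's theorem and the case $q=1$, we have $\sup|P_kh-h|\le Ck^{-e}$ if $e\le\nu$ and $h$ has bounded H\"older norm of order $e$ on each of the $k$ intervals. By (A2) and Jensen's inequality, $X_j(t)$, $Y(t)$ and $|\*A(t)|$ have bounded eighth moments for almost every $t$. In particular $\*y$ is bounded.

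\begin{lemma}\label{mean}
We have $\bm\mu=P_k(\Delta\beta_p+\eta)$ for functions satisfying $|\Delta|\le C$ and $|\eta|\le CK^{-\gamma}$. There is $d_0=d_0(p,M,\gamma,\nu)$ such that $\det[\*x_0,\dots,\*x_p]\ge c$ and $\Delta\ge c$ when $d\ge d_0$.
\end{lemma}

\begin{proof}
Set $f_0\equiv1$. By (A1), entry $a$ of $\*x_j(t)$ is $d\int_{I(t)}f_a(u)\Gamma_{aj}(u,t)\,du$. So on each of the $d$ intervals, $\*x_j$ has a H\"older norm of order $\gamma$ that is bounded independently of $d$. Let $\bar{\*x}_j=E\hat{\*x}_j$. Then $\bar{\*x}_0=\*x_0$, and $\bar{\*x}_j=P_K(f_j\*x_j)$ for $1\le j<p$. Since $d$ divides $K$, we get $|\bar{\*x}_j-f_j\*x_j|\le CK^{-\gamma}$, with a constant independent of $d$. The groups are independent, so multilinearity gives
\[
\bm\mu=P_k\big(f\det[\bar{\*x}_0,\dots,\bar{\*x}_{p-1},\*y]\big).
\]
Replace each $\bar{\*x}_j$ by $f_j\*x_j$ and use \eqref{cramer}. This proves the first claim, with $\Delta=ff_1\cdots f_{p-1}\det[\*x_0,\dots,\*x_p]$. If $p=1$, no replacement is needed and $\eta=0$.

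Now divide row $a$ of $[\*x_0,\dots,\*x_p](t)$ by $d\int_{I(t)}f_a\in[1/M,M]$. The result is a weighted average, over $u\in I(t)$, of row $a$ of $\Gamma(u,t)$. Since $\Gamma(u,t)=\Gamma(t,u)^T$, (A3) shows that the rescaled matrix differs from $\Gamma(t,t)$ by at most $Md^{-\min(\gamma,1)}$ in each entry. The entries of $\Gamma(t,t)$ are bounded by $M$, and $\det\Gamma(t,t)\ge M^{-p-1}$. The second claim follows.
\end{proof}

The next lemma turns bounds for linear forms into a bound for an inner product, without a factor depending on the dimension.

\begin{lemma}\label{tensor}
Let $\*Z,\*Z'$ be i.i.d.\ random vectors. Let $\Xi_h$ be finitely many square integrable random matrices such that $E(\*v^T\*Z)^4\le\sum_hE(\*v^T\Xi_h\*v)^2$ for every $\*v$. Then
\[
\|\*Z^T\*Z'\|_4^2\le\sum_h\|E(\Xi_h\otimes\Xi_h)\|_F .
\]
Moreover, $\|E(\Xi_h\otimes\Xi_h)\|_F\le E\|\Xi_h\|_F^2$.
\end{lemma}

\begin{proof}
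The hypothesis implies that $\mathcal T=E\*Z^{\otimes4}$ exists. Take $\*Z'$ independent of the $\Xi_h$ and condition on it. Then
\[
\|\mathcal T\|_F^2=E(\*Z^T\*Z')^4\le\sum_hE(\*Z'^T\Xi_h\*Z')^2 .
\]
The $h$th term is the Frobenius inner product of $E(\Xi_h\otimes\Xi_h)$ and $\mathcal T$. Apply the Cauchy--Schwarz inequality and cancel $\|\mathcal T\|_F$. The last claim is Jensen's inequality.
\end{proof}

\begin{lemma}\label{moment}
Under \eqref{res}, $\|\*Z_1^T\*Z_2\|_4\le CB\sigma_n$.
\end{lemma}

\begin{proof}
\emph{Step 1: one group.} Fix $1\le j<p$ and a bounded nonrandom function $\*w:[0,1]\to\mathbb R^{p+1}$. Let $\xi_{il}=\*w(S_{ijl})^T\*A_i(S_{ijl})U_{ijl}$, and let $\bar\xi$ be its average over $i\in\mathcal G_j$ and $1\le l\le r$. We claim that
\begin{equation}\label{ros}
E(\bar\xi-E\bar\xi)^4\le C\left\{\frac{E\langle\*w,f_jX_j\*A\rangle^4}{g^2}+\frac{\|\*w\|^4}{(gr)^2}+\frac{\int|\*w|^4}{(gr)^3}\right\}.
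\end{equation}
Independent centered variables satisfy $E(\sum\eta_a)^4\le3(\sum E\eta_a^2)^2+\sum E\eta_a^4$. Apply this first to the average of the $g$ variables $E(\xi_{i1}\mid\mathcal F_i)=\langle\*w,f_jX_{ij}\*A_i\rangle$, after centering. This gives the first term. Next apply it, given all $\mathcal F_i$, to the average of the $gr$ variables $\xi_{il}-E(\xi_{il}\mid\mathcal F_i)$. Taking expectations gives the bound
\[
3(gr)^{-2}\|E(\xi^2\mid\mathcal F)\|_2^2+16(gr)^{-3}E\xi^4,
\]
where $\xi$ is any one of the $\xi_{il}$. The time $S_{j1}$ is independent of $\mathcal F$, so (A2) and the Cauchy--Schwarz inequality give $E\{|\*A(u)|^4U_{j1}^4\mid S_{j1}=u\}\le C$. Thus $E\xi^4\le C\int|\*w|^4$. By the inequalities of Minkowski and Jensen,
\[
\|E(\xi^2\mid\mathcal F)\|_2\le\int|\*w(u)|^2\,\big\||\*A(u)|^2E(U_{j1}^2\mid\mathcal F,S_{j1}=u)\big\|_2\,f_j(u)\,du\le C\|\*w\|^2.
\]
This proves \eqref{ros}. The same inequality holds for the response records, with $m,f,Y$ in place of $r,f_j,X_j$.

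Take $\*w$ to be $P_K(t,\cdot)$ times a coordinate vector. By \eqref{kernel} and Minkowski's inequality, $|E\bar\xi|\le C$ and the right side of \eqref{ros} is at most $C\{1+(K/gr)^2+(K/gr)^3\}$. Since $K\le gr$,
\begin{equation}\label{col}
\sup_tE|\hat{\*x}_j(t)|^4\le C.
\end{equation}
This bound is immediate for $j=0$.

\emph{Step 2: telescoping.} Define cofactor vectors $\*c_j(t)$ by
\[
\*c_j^T\*z=f\det[\hat{\*x}_0,\dots,\hat{\*x}_{j-1},\*z,\bar{\*x}_{j+1},\dots,\bar{\*x}_{p-1},\*y]\quad(0\le j<p),\qquad
\*c_p^T\*z=\det[\hat{\*x}_0,\dots,\hat{\*x}_{p-1},\*z].
\]
The function $\*c_j$ depends only on the groups before $\mathcal G_j$. Hadamard's inequality, independence of the groups and \eqref{col} give $\sup_tE|\*c_j(t)|^4\le C$. For $v\in\mathcal S_k$ we have $\*v^T(\*D-\bm\mu)=\sum_{j=0}^pE_j$, where
\[
E_j=\langle v\*c_j,\hat{\*x}_j-\bar{\*x}_j\rangle\quad(j<p),\qquad
E_p=\*v^T\*D-E(\*v^T\*D\mid\mathcal G_0,\dots,\mathcal G_{p-1}).
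\]
Using a further independent subject, define the random functions
\[
F_0=\*c_0^T\*A,\qquad F_j=\*c_j^TP_K(f_jX_j\*A)\quad(1\le j<p),\qquad F_p=fY\*c_p^T\*A.
\]
By independence and \eqref{kernel}, $E\|F_j\|^4\le\int EF_j(t)^4dt\le C$ for all $j$.

The term $E_0$ is a centered average of $g$ i.i.d.\ variables, so $EE_0^4\le Cg^{-2}E\langle v,F_0\rangle^4$. For $1\le j<p$, condition on the earlier groups and apply \eqref{ros} with $\*w=P_K(v\*c_j)$. Here $\langle\*w,f_jX_j\*A\rangle=\langle v,F_j\rangle$. Also $\int|\*w|^4\le CK\|\*w\|^4\le Cgr\|\*w\|^4$ by \eqref{kernel}, so the third term of \eqref{ros} is absorbed by the second. For $E_p$, apply the response version with $\*w=v\*c_p$. Minkowski's inequality gives $E\|v\*c_p\|^4\le C\|v\|^4$, and clearly $E\int|v\*c_p|^4\le C\int v^4$. Altogether, with $c_{ja}$ denoting the entries of $\*c_j$,
\begin{equation}\label{lin}
E(\*v^T\*Z_1)^4\le C\left\{\sum_{j=0}^p\frac{E\langle v,F_j\rangle^4}{g^2}
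+\sum_{j=1}^{p-1}\sum_{a=0}^p\frac{E\|P_K(vc_{ja})\|^4}{(gr)^2}
+\frac{\|v\|^4}{(gm)^2}+\frac{\int v^4}{(gm)^3}\right\}.
\end{equation}

\emph{Step 3: the four kinds of terms.} Each term in braces has the form $E(\*v^T\Xi\*v)^2$ required by Lemma \ref{tensor}.

For the first kind, $\Xi=g^{-1}(P_kF_j)(P_kF_j)^T$, and $E\|\Xi\|_F^2\le Cg^{-2}$.

For the second, $\Xi=(gr)^{-1}\Lambda^T\Lambda$, where $\Lambda:\mathcal S_k\to\mathcal S_K$ maps $v$ to $P_K(vc_{ja})$. Now $\Lambda^T\Lambda$ is the compression to $\mathcal S_k$ of the integral operator with kernel $c_{ja}(t)P_K(t,u)c_{ja}(u)$. Therefore
\[
E\|\Lambda^T\Lambda\|_F^2\le\iint E\{c_{ja}(t)^2c_{ja}(u)^2\}P_K(t,u)^2\,dt\,du\le CK.
\]
The matrix $\Lambda\Lambda^T$ has the same Frobenius norm, and it is the compression to $\mathcal S_K$ of the operator with kernel $c_{ja}(t)P_k(t,u)c_{ja}(u)$. So the bound $Ck$ holds as well, and $E\|\Xi\|_F^2\le C\min(k,K)/(gr)^2$.

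For the third, $\Xi$ is $(gm)^{-1}$ times the identity, and $\|\Xi\|_F^2=\nu k/(gm)^2$.

For the fourth, $\Xi=(gm)^{-3/2}\bm\psi(\theta)\bm\psi(\theta)^T$ with $\theta$ uniform on $[0,1]$. By \eqref{kernel} and $\sqrt k\le gm$,
\[
\|E(\Xi\otimes\Xi)\|_F=(gm)^{-3}\Big\{\iint P_k(t,u)^4\,dt\,du\Big\}^{1/2}\le\frac{Ck^{3/2}}{(gm)^3}\le\frac{Ck}{(gm)^2}.
\]

Lemma \ref{tensor} now gives $\|\*Z_1^T\*Z_2\|_4^2\le C(n\sigma_n/g)^2$. Finally, $n/g\le2(p+1)B$.
\end{proof}

\section{Proofs of Theorems \ref{level} and \ref{power}}

Both theorems follow from a general statement about i.i.d.\ scores.

\begin{lemma}\label{calib}
Let $\*D_1,\dots,\*D_B$ be any i.i.d.\ square integrable vectors with mean $\bm\mu$, and let $\*Z_b=\*D_b-\bm\mu$. Let $\sigma_n>0$ be any number such that $\|\*Z_1^T\*Z_2\|_4\le C_0B\sigma_n$. Then, with constants depending only on $C_0$:
\begin{enumerate}
\item both conclusions of Theorem \ref{level} hold with $\delta_n=\varepsilon^{-3}B^{-1/2}+\varepsilon^{-1}|\bm\mu|\sigma_n^{-1/2}$;
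\item $P\{\hat p>1/(R+1)\}\le C\log(2R)(\sigma_n/|\bm\mu|^2+1/B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Sigma=\mathrm{cov}(\*D_1)$. Then $\|\Sigma\|_F=\|\*Z_1^T\*Z_2\|_2\le CB\sigma_n$. Let $Q^0$ be $Q$ computed from the $\*Z_b$. For fixed $\bm\omega$,
\begin{equation}\label{dec}
Q(\bm\omega)=Q^0(\bm\omega)+\frac2{B^2}\sum_b\omega_b\Big(\sum_{b'\ne b}\omega_{b'}\Big)\bm\mu^T\*Z_b+\frac{|\bm\mu|^2}{B^2}\sum_{b\ne b'}\omega_b\omega_{b'}.
\end{equation}
The first two terms are centered, with $L^2$ norms at most $C\sigma_n$ and $C\sigma_n^{1/2}|\bm\mu|$. The third is at most $|\bm\mu|^2$ in absolute value.

\emph{Part a).} We may assume $|\bm\mu|^2\le\sigma_n$, since otherwise $\delta_n>1$. For a Borel set $\mathcal A\subset\mathbb R^{R+1}$, let $\Phi(\*q)=P(\*q+\varepsilon\sigma_n\bm\zeta\in\mathcal A)$. Differentiating the normal density shows that, for $j\le3$, the $j$th derivative of $\Phi$ along a vector $\*u$ is bounded by $C(|\*u|/\varepsilon\sigma_n)^j$. The constant is absolute. Condition on the signs. By \eqref{dec}, replacing $Q$ by $Q^0$ changes $P\{(W_0,\dots,W_R)\in\mathcal A\}$ by at most $CR^{1/2}\varepsilon^{-1}|\bm\mu|\sigma_n^{-1/2}$.

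Next replace the $\*Z_b$, one at a time, by independent $\*G_b\sim\mathcal N(0,\Sigma)$. For every $\*v$ we have $E(\*v^T\*G_b)^4\le3E(\*v^T\*Z_b)^4$. So the inner product of any two of these vectors with different indices has $L^4$ norm at most $CB\sigma_n$. At step $b$, write $\*V_{b'}$ for the current vectors. The vector $(Q^0(\bm\omega^{(h)}))_{h=0}^R$ is a term that does not involve $\*V_b$ plus the increment $\*u$, where
\[
u_h=2B^{-2}\omega_b^{(h)}\sum_{b'\ne b}\omega_{b'}^{(h)}\*V_b^T\*V_{b'}.
\]
Given $\*V_b$, the summands are independent and centered. The fourth moment inequality used for \eqref{ros} gives $\|u_h\|_4\le C\sigma_nB^{-1/2}$. Hence $E|\*u|^3\le CR^{3/2}\sigma_n^3B^{-3/2}$. The increment is linear in $\*V_b$, and $\*Z_b$ and $\*G_b$ have the same mean and covariance. So in the Taylor expansion of $\Phi$ in $\*u$, the terms of order at most two have the same expectation for both choices of $\*V_b$. The remainders from all $B$ steps total at most $CR^{3/2}\varepsilon^{-3}B^{-1/2}$.

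Now let the signs be random again. The law of $(\*G_b)$ is unchanged if it is multiplied coordinatewise by an independent uniform sign vector $\bm\omega$. The coordinatewise products $\bm\omega\bm\omega^{(0)},\dots,\bm\omega\bm\omega^{(R)}$ are i.i.d.\ uniform. So for Gaussian scores the variables $W_0,\dots,W_R$ are exchangeable. They have no ties almost surely, and the rejection probability is exactly $\alpha$. Taking $\mathcal A$ to be the rejection region proves conclusion b) of Theorem \ref{level}.

For conclusion a), make the same replacements for $W_0$ alone, at total cost $C\delta_n$. For Gaussian scores,
\[
Q^0(\*1)=\Big|B^{-1}\sum_b\*G_b\Big|^2-B^{-2}\sum_b|\*G_b|^2.
\]
The first term has the law of $\sum\lambda_\ell z_\ell^2$. The second has mean $\sum\lambda_\ell$ and variance $2B^{-3}\|\Sigma\|_F^2\le C\sigma_n^2/B$. Replacing it by its mean costs at most $C\varepsilon^{-1}B^{-1/2}$, by the bound on the first derivative of $\Phi$.

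\emph{Part b).} By \eqref{dec}, $EW_0\ge|\bm\mu|^2/2$ and $\mathrm{var}(W_0)\le C(\sigma_n^2+\sigma_n|\bm\mu|^2)$. We may assume $\sigma_n\le|\bm\mu|^2$. Chebyshev's inequality then gives $P(W_0\le|\bm\mu|^2/4)\le C\sigma_n/|\bm\mu|^2$. For $h\ge1$, averaging over the signs and the data gives
\[
\|Q(\bm\omega^{(h)})\|_2\le\sqrt2B^{-1}\|\Sigma+\bm\mu\bm\mu^T\|_F\le C(\sigma_n+|\bm\mu|^2/B).
\]
A polynomial $F$ of degree two in independent uniform signs satisfies $\|F\|_q\le(q-1)\|F\|_2$ for $q\ge2$ \citep[Theorem 9.21]{OD}. Apply this given the data, with $q=2+\log R$, and bound the maximum of $R$ numbers by their $\ell^q$ norm. Since also $E\max_h|\zeta_h|\le C\log(2R)$, we obtain
\[
E\max_{1\le h\le R}|W_h|\le C\log(2R)(\sigma_n+|\bm\mu|^2/B).
\]
Markov's inequality bounds $P(\max_{h\ge1}W_h\ge|\bm\mu|^2/4)$ as required. Outside these two events, $\hat p=1/(R+1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{level}]
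Under $H_0$, Lemma \ref{mean} gives $|\bm\mu|\le CK^{-\gamma}$. Apply Lemmas \ref{moment} and \ref{calib}a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{power}]
Since $c\le\Delta\le C$,
\[
\|P_k(\Delta\beta_p)\|\,\|\beta_p\|\ge\langle\Delta\beta_p,P_k\beta_p\rangle\ge c\|\beta_p\|^2-C\|\beta_p\|\,\|\beta_p-P_k\beta_p\|.
\]
So Lemma \ref{mean} gives $|\bm\mu|\ge c\varrho-C(k^{-s}+K^{-\gamma})$. If the right side is less than $c\varrho/2$, the theorem holds trivially with a large enough constant. Otherwise apply Lemmas \ref{moment} and \ref{calib}b).
\end{proof}

\paragraph{The order of the weights.} We verify the remark after Theorem \ref{level}. Assume \eqref{res}, $d\ge d_0$, bounded $m$, and that $\mathrm{var}(Y_l\mid\mathcal F,T_l)$ is bounded away from zero. Conditioning on the earlier groups, the $\mathcal F_i$ and the response times gives
\[
\mathrm{var}(\*v^T\*D)\gtrsim(gm)^{-1}\int v(t)^2E\tilde X(t)^2\,dt.
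\]
Moreover $E\{\tilde X(t)X_p(t)\}=\det[\bar{\*x}_0,\dots,\bar{\*x}_{p-1},\*x_p](t)\ge c$. This follows from the proof of Lemma \ref{mean} and $K\ge d$, after enlarging $d_0$ if necessary. The Cauchy--Schwarz inequality gives $E\tilde X(t)^2\ge c$. So all $\nu k$ weights satisfy $\lambda_\ell\gtrsim1/(nm)$, and $(\sum\lambda_\ell^2)^{1/2}\gtrsim\sigma_n$. The reverse inequality follows from Lemma \ref{moment}.

\section{Proof of Theorem \ref{minimax}}

\paragraph{Part a).} Let $\kappa_n=\min(L_n,\log n)$, and for large $n$ take
\[
B=\lceil\exp\sqrt{\log n}\rceil,\qquad k=\lceil\rho_n^{-1/s}\rceil,\qquad K=d\lceil\kappa_n\rho_n^{-1/\gamma}\rceil,\qquad\varepsilon=\kappa_n^{-\gamma/2}.
\]
By \eqref{rate}, $k\le2(nm)^{2/(4s+1)}$. By \eqref{rate} and the condition on $\gamma$, $K\le C\kappa_n(nr)^{1-c}$. Since $g=n^{1-o(1)}$, \eqref{res} holds for large $n$.

The definition of $\rho_n$ says that
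\[
n^{-1}\le\rho_n^2,\qquad(nm)^{-1}\le\rho_n^{2+1/(2s)},\qquad(nr)^{-1}\le\rho_n^{2+1/(2\bar s)},
\]
with equality in at least one case. Also $\rho_n^{-1/\bar s}\le\min(k,K)\le C\kappa_n\rho_n^{-1/\bar s}$. It follows that $\rho_n^2\le\sigma_n\le C\kappa_n^{1/2}\rho_n^2$. Therefore
\[
\delta_n\le\kappa_n^{3\gamma/2}B^{-1/2}+\kappa_n^{-\gamma/2}\to0,\qquad
\frac{\sigma_n+k^{-2s}+K^{-2\gamma}}{L_n^2\rho_n^2}\le\frac{C\kappa_n^{1/2}}{L_n^2}\to0.
\]
Theorems \ref{level} and \ref{power} give the result.

\paragraph{Part b).} We start with an auxiliary regression experiment. Fix $e>0$ and $N\ge1$, and put $J=\lceil N^{2/(4e+1)}\rceil$ and $\varrho=LN^{-2e/(4e+1)}$, with $L$ small. Let $\phi$ be a smooth function with compact support in $(0,1)$ and $\|\phi\|=1$. For $\bm\eta\in\{-1,1\}^J$ let
\[
\beta_{\bm\eta}(t)=\varrho\sum_{a=1}^J\eta_a\phi(Jt-a+1).
\]
Then $\|\beta_{\bm\eta}\|=\varrho$. Since $\varrho J^e\le2^eL$, we have $\beta_{\bm\eta}\in\mathcal H^{e'}(CL)$ for each fixed $e'\le e$.

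The experiment $\mathcal E(N,e)$ consists of $N$ i.i.d.\ pairs $(t,z)$ with $t$ uniform on $[0,1]$. If $e\ge1/4$, then $z$ given $t$ is $\mathcal N(\beta(t),1)$. If $e<1/4$, it has density $\varphi(z)\{1+\sqrt{\pi/2}\,\beta(t)\,\mathrm{sign}(z)\}$, where $\varphi$ is the standard normal density. In both cases $E(z\mid t)=\beta(t)$, and the conditional eighth moment is bounded.

Let $\mathcal L_{\bm\eta}$ be the likelihood ratio of $\beta_{\bm\eta}$ to $\beta=0$. In the two cases, $E_0(\mathcal L_{\bm\eta}\mathcal L_{\bm\eta'})$ equals
\[
\Big\{\int\exp(\beta_{\bm\eta}\beta_{\bm\eta'})\Big\}^N
\qquad\text{and}\qquad
\Big\{1+\frac\pi2\int\beta_{\bm\eta}\beta_{\bm\eta'}\Big\}^N,
\]
respectively. In the first case $N\varrho^4\le L^4$. So in both cases it is at most $\exp(c_1N\varrho^2J^{-1}\bm\eta^T\bm\eta'+CL^4)$, with $c_1\in\{1,\pi/2\}$. Average over independent uniform $\bm\eta,\bm\eta'$, and use $\cosh x\le\exp(x^2/2)$ and $N^2\varrho^4\le L^4J$. This shows that the uniform mixture over $\bm\eta$ has chi-square divergence at most $\exp(CL^4)-1$ from the null law. Their total variation distance is therefore at most $CL^2$.

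We now give one submodel for each term of \eqref{rate}. Let $\xi_1,\dots,\xi_p$ be independent uniform signs. Unless stated otherwise, $X_j\equiv\xi_j$, $V=0$, all coefficients vanish, the times are independent and uniform, and the measurement errors are independent standard normal.

\emph{First term.} Let $V\equiv\xi_pv_0$ with $v_0$ independent standard normal. Compare $\beta_p\equiv0$ with $\beta_p\equiv Ln^{-1/2}$. The hypothesis enters only through the $n$ variables $\beta_p+v_{i0}$. Their two joint laws are within total variation distance $L$.

\emph{Second term.} Let $\beta_p=\beta$. Take the response records to be $(t,\xi_pz)$, where the pairs $(t,z)$ come from $\mathcal E(nm,s)$.

\emph{Third term} ($p\ge2$). Let
\[
X_1(t)=\xi_1-\beta(t)\xi_p,\qquad\beta_1\equiv1,\qquad\beta_p=\beta.
\]
Then $Y\equiv\xi_1$ for every $\beta$, so the effect can be seen only in the records of $X_1$. Take these records, including the reserved one, to be $(t,\xi_1-\xi_pz)$, where the pairs come from $\mathcal E(n(r+1),\bar s)$. The nonconstant entries of $\Gamma(u,t)$ are $1+\beta(u)\beta(t)$, $-\beta(u)$ and $-\beta(t)$. For small $L$, the eigenvalues of $\Gamma(t,t)$ are at least $1/3$. Since $\bar s=\max(s,\gamma)$, both (A3) and $\beta_p\in\mathcal H^s(M)$ hold. As $r+1\le2r$, multiplying $L$ by a factor of at most two gives the separation $L(nr)^{-2\bar s/(4\bar s+1)}$.

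Each submodel satisfies (A1)--(A3) for large $M$ and small $L$. In each, the data and the curves $X_{ip}$ are functions of the indicated observations and of independent variables whose law does not depend on the hypothesis. Total variation distance cannot increase under such a map. Choose the submodel for the largest term of \eqref{rate}. A level $\alpha$ test has average power at most $\alpha+CL$ over its alternatives, and hence at most this power at one of them.

\paragraph{Part c).} Let $\xi_1,\dots,\xi_p,e',e''$ be independent standard normal. Take $Y\equiv\xi_1$, $X_p\equiv\xi_1+\xi_p$ and $X_j\equiv\xi_j$ for $1<j<p$. Let the single measurement of $X_1$ be $U_{10}=\xi_1+e'+e''$. The times and the other measurement errors are as in part b). These data arise from the null model with $X_1\equiv\xi_1$, $\beta_1\equiv1$, $V=0$ and measurement error $e'+e''$. They also arise from the model with
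\[
X_1\equiv\xi_1+e',\qquad\beta_1\equiv\beta_p\equiv1/3,\qquad V\equiv(\xi_1-e'-\xi_p)/3
\]
and measurement error $e''$. In the second model $V$ is uncorrelated with all the covariates, and hence independent of them. Both models satisfy (A1)--(A3) for large $M$. \qed

\section{Proofs of the extensions}

\begin{proof}[Proof of Theorem \ref{grid}]
The instrument $\*A_l$ is independent of $\*e_l$ and $\epsilon_l$. By independence of the columns and the argument for \eqref{cramer}, the $l$th determinant has mean $\beta_p(t_l)\det E\{\*A_l\*X(t_l)^T\}$. So $\bm\mu=0$ under $H_0$.

Each column has a bounded fourth moment and is within $Cg^{-1/2}$ of its mean in $L^4$. Replace the columns by their means one at a time. Hadamard's inequality and independence show that the determinant is within $Cg^{-1/2}$ of its mean in $L^4$. Bessel's and Jensen's inequalities give $E|\*Z_1|^4\le Cg^{-2}$. Hence $\|\*Z_1^T\*Z_2\|_4\le C/g\le CB/n$, and Lemma \ref{calib} applies with $\sigma_n=1/n$.

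Under the stated alternative, let $\*v$ be the coefficient vector of $\beta_p$. Then $\*v^T\bm\mu\ge|\*v|^2/M$, so $|\bm\mu|\ge\varrho/M$. Lemma \ref{calib}b) bounds the type II error.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rough}]
Put $s'=\min(s,1)$. If $h$ is H\"older of order $s'$ and $z$ is bounded, then \eqref{kernel} gives $|P_K(hz)-hP_Kz|\le CK^{-s'}$. Apply this with $h=f_j$ and $h=f\beta_j$, and note that $P_K\*x_0=\*x_0$. It follows that the mean of \eqref{score2} is $P_k(\Delta\beta_p+\eta)$, where
\[
|\eta|\le CK^{-s'},\qquad\Delta=ff_1\cdots f_{p-1}\det[P_K\*x_0,\dots,P_K\*x_p].
\]
We have $|P_K\*x_j-\*x_j|\le Cd^{-\gamma}$, with a constant independent of $d$. So $c\le\Delta\le C$, after enlarging $d_0$ if necessary.

Lemma \ref{moment} also remains true. In its proof, replace $f\*y$ by $P_K(f\*y)$ in the definition of $\*c_j$ for $j<p$. For $E_p$ use $\*w=P_K(v\*c_p)$ and $F_p=\*c_p^TP_K(fY\*A)$. By \eqref{kernel}, $P_K$ is bounded on $L^2$ and $L^4$ uniformly in $K$, so \eqref{lin} is unchanged.

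Thus Theorems \ref{level} and \ref{power} hold with $K^{-\gamma}$ replaced by $K^{-s'}$. Here $\bar s=s=\max(s,s')$, and $s>1/4$ implies $s'>2s/(4s+1)$. So the proof of Theorem \ref{minimax}a) applies with $s'$ in place of $\gamma$. The models used for parts b) and c) have constant densities and constant nuisance coefficients, so they lie in the restricted classes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{adapt}]
We may replace $\gamma$ by $\min(\gamma,1)$. Both $J$ and $R$ are $O(\log^2n)$. For every $k$ we have $\sigma_n\ge1/n$, so
\[
\delta_n\le B^{-1/2}+CB^\gamma n^{1/2-\gamma}.
\]
Thus $JR^{3/2}\delta_n\to0$ uniformly in $k$. Theorem \ref{level} at level $1/(R+1)$ and a union bound give size at most $\alpha+o(1)$.

We have $\tilde\rho_n^{-1/s}\le\min\{n^{1/(2s)},(nm)^{2/(4s+1)}\}$. So for large $n$, one of the values of $k$ is within a factor of two of $\tilde\rho_n^{-1/s}$. For this value, $\sigma_n+k^{-2s}+K^{-2\gamma}\le C\tilde\rho_n^2$. Since $\log(2R)=O(\log\log n)$, Theorem \ref{power} shows that the type II error is $O(L_n^{-2}+B^{-1}\log\log n)$, which tends to zero.
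\end{proof}

\end{document}
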